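# DC power grids with voltage-dependent loads: The exact limits of convexity of the feasible demands

Claude

*Autonomous unpublished manuscript*

**Abstract.** For DC power grids with constant-power loads, the feasible demands form a convex set and correspond one-to-one to the long-term voltage semi-stable operating points. We determine how far this convexity extends to other loads. Each load draws a multiple of a smooth positive current characteristic that tends to infinity as the voltage tends to zero, and no operational limits are imposed.

For loads with a common ZIP characteristic we find an exact threshold. Let $\alpha$ be the relative sensitivity of load power to voltage at the highest permitted source voltage. The nonnegative feasible demands are convex in every grid with $n\ge2$ loads if and only if $n\alpha\le1$. As $\alpha\to0$, the threshold is asymptotically attained by rings with one source.

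We also show that the feasible demands are convex in all grids if and only if all loads share, up to scaling, a characteristic $f$ for which $f'<0$ and $-f/f'$ is concave. The one-to-one correspondence then holds as well. In every other case, each compact subset of a cube can be approximated by affine sections of the feasible demands of radial grids.

## I. Introduction

A power grid can carry only a limited amount of power to its loads, and its voltages collapse when more is requested. The demands that can be met at steady state form the feasible set $\mathcal F$. If $\mathcal F$ is convex, finitely many feasible scenarios certify their whole convex hull, and each supporting hyperplane gives a necessary condition for feasibility.

For constant-power loads this set is well understood.

The paper [3] proves that $\mathcal F$ is convex for every DC grid. The paper [4] proves convexity for AC trees with a uniform resistance-to-reactance ratio, and shows that it is lost without uniformity.

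The paper [5] gives a necessary LMI condition for feasibility, and [6] gives an algorithm that finds the high-voltage solution.

The two-part paper of Jeeninga, De Persis and van der Schaft [1], [2] completes the DC theory. It describes $\mathcal F$ as an intersection of half-spaces, shows that the LMI condition is exact, and proves that each feasible demand has exactly one long-term voltage semi-stable operating point.

As noted in [1], constant power is one of several load characteristics in use. The standard alternatives are exponential loads, and ZIP loads, which mix constant impedance, constant current and constant power [7]. The convexity proofs in [1], [3], [4] rely on the demands being quadratic functions of the voltages, so they do not cover these loads. In this paper we determine for which loads the conclusion survives.

### Contribution

We let load $i$ draw the current $p_if_i(V_i)$, where $p_i$ is its demand. Throughout, the characteristic $f_i$ is smooth and positive, and $f_i(V)\to\infty$ as $V\to0$. We write $\mathcal F_+$ for the set of nonnegative feasible demands. The main results are as follows.

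**M1.** Let all loads have the ZIP characteristic $f(V)=a/V+b+cV$ with $a>0$ and $b,c\ge0$. Let the source voltages be at most $\bar V$, and put
$$\alpha=\frac{b\bar V+2c\bar V^2}{a+b\bar V+c\bar V^2}.$$
Then $\mathcal F_+$ is convex for every grid with $n\ge2$ loads if and only if $n\alpha\le1$. The extremal grids have two sources. As $\alpha\to0$, a single source and $1/\alpha+O(\log(1/\alpha))$ loads suffice for a counterexample (Theorem 3.7).

**M2.** Let all loads share a characteristic $f$ such that $f'<0$ and $-f/f'$ is concave. Then $\mathcal F$ is closed and convex, has an explicit half-space description, and corresponds one-to-one to the long-term voltage semi-stable operating points (Theorem 3.9).

**M3.** Up to scaling of the individual loads, M2 is the only case in which convexity holds for all grids. For any other family of characteristics, affine sections of $\mathcal F$ approximate every compact subset of a cube. Radial grids with one source and positive demands suffice (Theorem 3.10 and Corollary 3.11).

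For example, take loads that are 95% constant power and 5% constant current at the voltage $\bar V$. Then $\mathcal F_+$ is convex for all grids with at most 20 loads, and nonconvex for some grid with 21 loads.

We explain how these results relate to the literature. To our knowledge, neither the threshold nor the classification has appeared before.

Regarding M1, the case $\alpha=0$ is due to [3] and [1]. Second derivatives at a fold are a standard tool for studying the loadability boundary [8]. The use of flows and the Cauchy–Schwarz inequality to bound a quadratic form comes from the theory of Markov chains [9], [10]. The new ingredients are a flow that gives the exact constant and the grids that attain it.

Regarding M2, the case $f(V)=1/V$ is [1, Thms. 3.17 and 3.18]. Our change of variables generalizes the squared voltages used in convex relaxations [11]. The concavity criterion that follows from Lemma 3.1 is, in other coordinates, the known criterion for concavity of a quasi-arithmetic mean [12], [13], [14]. We do not claim that criterion as new.

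Regarding M3, the counterexamples in [4] keep the loads at constant power and vary the line impedances. Here the lines remain resistive and only the loads change.

### Organization

Section II formulates the problem and gives a small example. Section III derives a second-order identity and uses it to obtain M1–M3. Section IV concludes the paper. The longer proofs are in the Appendix.

### Notation and matrix definitions

We write $[x]$ for the diagonal matrix with diagonal $x$, and $\mathbb 1$ for the all-ones vector. Inequalities and scalar functions act element-wise on vectors. We write $A\succ0$ and $A\succeq0$ for positive definite and positive semi-definite matrices.

A *Z-matrix* has nonpositive off-diagonal elements. We use two facts about a symmetric irreducible Z-matrix $A$ [15, Chs. 4 and 5]. Its smallest eigenvalue is simple, and is the only eigenvalue with a positive eigenvector. Moreover, $A\succ0$ if and only if $A$ has an element-wise positive inverse.

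## II. The DC power flow problem

We use the grid model of [1]. There are $n$ loads and at least one source. Nodes $i$ and $j$ are joined by a line of conductance $w_{ij}=w_{ji}>0$, or else $w_{ij}=0$. The grid is connected, and so is the subgraph formed by the loads.

The source voltages are fixed and positive. The vector $V>0$ collects the load voltages, and for a source $j$ the symbol $V_j$ denotes its fixed voltage. The current delivered to load $i$ is
$$I_i(V)=\sum_j w_{ij}(V_j-V_i),$$
where $j$ ranges over all nodes. In vector form,
$$I(V)=Y(V^*-V).\tag{1}$$
Here $Y$ is the load block of the Kirchhoff matrix, which is a positive definite irreducible Z-matrix. The open-circuit voltages $V_i^*$ are convex combinations of the source voltages.

### A. Feasible demands

**Definition 2.1.** A *characteristic* is a $C^3$ function $f:(0,\infty)\to(0,\infty)$ such that $f(V)\to\infty$ as $V\to0$.

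This includes ZIP loads with a positive constant-power part, and exponential loads whose power has a voltage exponent below one. If load $i$ has characteristic $f_i$ and demand $p_i$, the power flow equations are
$$I_i(V)=p_if_i(V_i),\qquad i=1,\dots,n.\tag{2}$$
We put $P_i(V):=I_i(V)/f_i(V_i)$, so that (2) reads $P(V)=p$.

**Definition 2.2.** A solution $V>0$ of (2) is an *operating point* for $p$, and $p$ is *feasible* if it has one. The feasible demands form the set $\mathcal F\subseteq\mathbb R^n$, and $\mathcal F_+:=\{p\in\mathcal F\mid p\ge0\}$.

**Problem 2.3.** For which characteristics, and up to which grid size, are $\mathcal F$ and $\mathcal F_+$ guaranteed to be convex?

### B. Desirable operating points

Write $f(V)$ and $f'(V)$ for the vectors with elements $f_i(V_i)$ and $f_i'(V_i)$. The Jacobian of $P$ is
$$\frac{\partial P}{\partial V}=-[f(V)]^{-1}J(V),\qquad J(V):=Y+[P(V)][f'(V)],\tag{3}$$
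and $J(V)$ is a symmetric irreducible Z-matrix.

As in [1], an operating point is *long-term voltage stable* if this Jacobian has an element-wise negative inverse. These points form the set $\mathcal D=\{V>0\mid J(V)\succ0\}$. The points of $\operatorname{cl}(\mathcal D)$ are *long-term voltage semi-stable*. The inverse function theorem gives $P(\mathcal D)\subseteq\operatorname{int}(\mathcal F)$. In particular, $0=P(V^*)\in\operatorname{int}(\mathcal F)$.

The next lemma is a standard monotonicity argument. Compare [6] and [2, Lem. 4.1].

**Lemma 2.4.** *Suppose that $p\ge0$, or that all $f_i$ are decreasing. If $p\le P(V^0)$ for some $V^0>0$, then $p$ has an operating point $V$ with $J(V)\succeq0$.*

*Proof.* Consider the nonempty closed set of all $V\ge V^0$ with $I(V)\ge[p]f(V)$. Under either hypothesis, $I(V)$ is bounded below on this set. Since $Y^{-1}>0$, the set is bounded by (1). Let $V$ maximize $\mathbb 1^\top V$ over it.

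Raising $V_i$ does not decrease $I_j$ for $j\ne i$. Hence none of the inequalities is strict, and $V$ is an operating point.

Suppose that the smallest eigenvalue of $J(V)$ is negative, with eigenvector $r>0$. The derivative of $I-[p]f$ in the direction $r$ is then $-J(V)r>0$, which contradicts maximality. ∎

In particular, $0\le p'\le p\in\mathcal F$ implies $p'\in\mathcal F$.

### C. An academic example

**Example 2.5.** A source of voltage $9$ feeds load 1, which in turn feeds load 2. Both lines have unit conductance, and both loads have the characteristic $f(V)=V+1/V$.

The demands $(4,0)$ and $(0,2)$ have the operating points $(1,1)$ and $(5,1)$. An operating point for their midpoint $(2,1)$ would satisfy $V_1=2V_2+1/V_2\ge2\sqrt2$, and hence
$$9=V_1+2f(V_1)+f(V_2)>3V_1+2>10.$$
Thus $\mathcal F_+$ is not convex. ∎

The loads in this example are far from constant power. We will see that loads close to constant power also give counterexamples, but only in large grids.

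## III. A geometric framework for voltage-dependent loads

In Sections III-A to III-C all loads have the same characteristic $f$. Section III-A computes the curvature contributed by each line. Section III-B compares its positive and negative parts for ZIP loads. Section III-C treats the characteristics for which there is no positive part, and Section III-D treats all remaining cases.

### A. A second-order identity

Define
$$U(V):=\int_0^V\frac{ds}{f(s)},\qquad G:=U^{-1},\qquad \phi(u,v):=\frac{G(v)-G(u)}{f(G(u))}.$$
In the coordinates $u_j=U(V_j)$ we have
$$P_i=\sum_jw_{ij}\,\phi(u_i,u_j).\tag{4}$$
Where $f'<0$, we define
$$\tau:=-\frac{f}{f'},\qquad B(W,V):=\tau(W)-\tau(V)-\tau'(V)(W-V).$$
With this notation, $J(V)=Y-[I(V)][\tau(V)]^{-1}$. For $f(V)=1/V$ we have $U(V)=V^2/2$, $\tau(V)=V$ and $B=0$.

**Lemma 3.1.** *Let $f'$ be negative at the scalars $V=G(u)$ and $W=G(v)$. Given $\xi,\zeta\in\mathbb R$, put $x=-f'(V)\xi$ and $y=-f'(W)\zeta$. Then*
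$$f(V)\,\frac{d^2}{ds^2}\phi(u+s\xi,v+s\zeta)\Big|_{s=0}=B(W,V)\,x^2-\tau(W)(x-y)^2.$$

*Proof.* Let dots denote derivatives in $s$. Since $G'=f\circ G$, we have
$$\dot V=\tau(V)x,\quad \ddot V=-\tau(V)x^2,\quad \dot W=\tau(W)y,\quad \ddot W=-\tau(W)y^2.$$
The function $k=1/f(V)$ satisfies $\dot k=\xi/\tau(V)$. Hence $f(V)\dot k=x$ and $f(V)\ddot k=-\tau'(V)x^2$. Differentiating $\phi=k\,(W-V)$ twice gives
$$f(V)\ddot\phi=\ddot W-\ddot V+2x(\dot W-\dot V)-\tau'(V)(W-V)x^2.$$
Substitution proves the claim. ∎

**Corollary 3.2.** *Let $f'$ be negative at all node voltages. Let $r>0$, and fix $\lambda:=[f(V)]r$. As a function of $u$, the quantity $\lambda^\top P$ has gradient $-[f(V)]J(V)r$ at $U(V)$. Its second derivative in the direction $\xi$ is*
$$Q(x):=\sum_{i=1}^n\sum_jr_iw_{ij}\Big(B(V_j,V_i)\,x_i^2-\tau(V_j)(x_i-x_j)^2\Big),\tag{5}$$
*where $x_i=-f'(V_i)\xi_i$ at the loads and $x_j=0$ at the sources.*

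This follows from (3), (4) and Lemma 3.1. From now on we also extend $r$ by zero at the sources.

### B. The exact threshold for ZIP loads

In this section
$$f(V)=a/V+b+cV,\qquad a>0,\quad b,c\ge0,$$
and no source voltage exceeds $\bar V$. The relative sensitivity of load power to voltage is
$$\alpha(V):=\frac{d\ln (Vf(V))}{d\ln V}=\frac{bV+2cV^2}{a+bV+cV^2}.$$
It is nondecreasing, since its derivative has numerator $ab+4acV+bcV^2$. We abbreviate $\alpha:=\alpha(\bar V)$.

Until Theorem 3.7 we assume that $0<\alpha<1$. Then $c\bar V^2<a$, and on $(0,\bar V]$ we have $f'<0$ and
$$\tau(V)=\frac{V}{1-\alpha(V)},\qquad \psi(V):=\tau(V)-V=\alpha(V)\tau(V)=\frac{bV^2+2cV^3}{a-cV^2}.\tag{6}$$
The power series of $\psi$ has nonnegative coefficients and no terms of degree below two. Replacing $\tau$ by $\psi$ does not change $B$. Hence $B\ge0$, and the two terms of (5) have opposite signs. By (1), operating points for nonnegative demands satisfy $V\le V^*\le\bar V\mathbb 1$, so (6) applies to them.

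**Definition 3.3.** A *fold* is a pair of positive vectors $(V,r)$ with $P(V)>0$ and $J(V)r=0$.

The next proposition reduces convexity to the sign of $Q$ at the folds.

**Proposition 3.4.** *If $Q$ is negative definite at every fold, then $\mathcal F_+$ is convex. If $Q$ takes a positive value at some fold, then $\mathcal F_+$ is not convex.*

The proof is given in Appendix A.

Let $\ell\le n$ be the largest number of nodes on a simple path in the subgraph of loads.

**Lemma 3.5.** *If $\ell\alpha\le1$, then $Q$ is negative definite at every fold.*

*Proof.* Write $\psi_j=\psi(V_j)$ and $\tau_j=\tau(V_j)$. Define the antisymmetric flow
$$\Phi_{ij}:=w_{ij}(r_i\psi_j-r_j\psi_i).$$
The equation $J(V)r=0$ states that $\sum_jw_{ij}(r_i-r_j)=r_iI_i/\tau_i$. The net outflow at load $i$ is therefore
$$\begin{aligned}\mu_i&:=\sum_j\Phi_{ij}=r_i\sum_jw_{ij}(\psi_j-\psi_i)+\psi_i\sum_jw_{ij}(r_i-r_j)\\&=r_i\sum_jw_{ij}B(V_j,V_i)+r_iI_i\Big(\psi'(V_i)+\frac{\psi_i}{\tau_i}\Big).\end{aligned}$$
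Since $I_i>0$, it follows that
$$\mu_i>r_i\sum_jw_{ij}B(V_j,V_i)\ge0.\tag{7}$$

On a line, $\Phi_{ij}>0$ exactly when $r_i/\psi_i>r_j/\psi_j$. Thus the flow is acyclic and never leaves a source. It decomposes into weighted directed paths from loads to sources. The paths that start at $i$ have total weight $\mu_i$, and those that use the line from $i$ to $j$ have total weight $\Phi_{ij}$.

Each path has at most $\ell$ lines, and $x$ vanishes at its end. By the Cauchy–Schwarz inequality, a path that starts at $i$ satisfies
$$x_i^2\le\ell\sum_{(j,k)\text{ on the path}}(x_j-x_k)^2.$$
We sum this over the weighted paths. By (6) we have $\Phi_{ij}\le w_{ij}r_i\psi_j\le\alpha\, r_iw_{ij}\tau_j$, and so
$$\sum_{i=1}^n\mu_ix_i^2\le\ell\sum_{\Phi_{ij}>0}\Phi_{ij}(x_i-x_j)^2\le\ell\alpha\sum_{i=1}^n\sum_jr_iw_{ij}\tau_j(x_i-x_j)^2.$$
Together with (7) and $\ell\alpha\le1$, this gives $Q(x)<0$ for $x\ne0$. ∎

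These estimates are nearly tight when most of the flow starts at one load of very low voltage and follows one long path at a voltage close to $\bar V$. The next lemma realizes this situation.

**Lemma 3.6.** *Let $m\ge1$ and $k\ge0$ be integers, and let $0<\delta<\sigma<\bar V$. Suppose that $\sigma+\tau(\sigma)<\bar V$, that $(3/2)^k\delta\le\bar V$, and that*
$$m\Big(\alpha\big(1-\sigma/\bar V\big)^2-\delta/\sigma\Big)>1.\tag{8}$$
*Then there is a path of $m+k$ loads, between two sources with voltages $\bar V$ and $(3/2)^k\delta$, for which $\mathcal F_+$ is not convex.*

The proof is given in Appendix B.

**Theorem 3.7 (M1).** *Let $f(V)=a/V+b+cV$ with $a>0$ and $b,c\ge0$, and let $\alpha=\alpha(\bar V)$. Consider grids in which all loads have characteristic $f$ and all source voltages are at most $\bar V$.*

1. *If $\ell\alpha\le1$, and in particular if $n\alpha\le1$, then $\mathcal F_+$ is convex.*
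2. *If $n\ge2$ and $n\alpha>1$, then $\mathcal F_+$ is not convex for some path of $n$ loads between two sources.*
3. *If $0<\alpha\le1/6$ and $n\ge1/\alpha+8\ln(1/\alpha)+7$, then $\mathcal F_+$ is not convex for some ring with $n$ loads and one source.*

*Proof.* 1) If $n=1$, then $\mathcal F_+$ is an interval by Lemma 2.4. The case $\alpha=0$ is [1, Thm. 3.18]. Otherwise $\ell\ge2$ and $0<\alpha\le1/2$, so Lemma 3.5 and Proposition 3.4 apply.

2) By lowering $\bar V$ if necessary, we may assume that $1/n<\alpha<1$. Apply Lemma 3.6 with $m=n$, $k=0$, $\delta=\sigma^2/\bar V$ and $\sigma$ sufficiently small.

3) Take $k=\lceil8\ln(1/\alpha)\rceil$ and $m=n-k\ge1/\alpha+6$. Take $\sigma=\alpha\bar V$ and $\delta=(2/3)^k\bar V\le\alpha^3\bar V$. By (6) we have $\sigma+\tau(\sigma)\le\frac{11}5\sigma<\bar V$. The left-hand side of (8) exceeds
$$(1/\alpha+6)\,\alpha(1-3\alpha)=1+3\alpha(1-6\alpha)\ge1.$$
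Both sources in Lemma 3.6 now have voltage $\bar V$. Identifying them gives a ring with the same power flow equations. ∎

**Remark 3.8.** In cases 2) and 3), no family of half-spaces describes $\mathcal F$ or $\mathcal F_+$ exactly. The relative error is small, however, when $\alpha$ is small. Let $\mathcal F_+^0$ be the corresponding convex set for the characteristic $1/V$, and let $\alpha<1$. Since $a\le Vf(V)\le a/(1-\alpha)$ on $(0,\bar V]$, Lemma 2.4 gives
$$(1-\alpha)\mathcal F_+^0\subseteq a\mathcal F_+\subseteq\mathcal F_+^0.$$

### C. Characteristics that preserve convexity in every grid

We call $f$ *admissible* if $f'<0$ and $\tau=-f/f'$ is concave on $(0,\infty)$. Examples are the exponential loads $f(V)=V^{-\beta}$ with $\beta>0$, for which $\tau=V/\beta$, and $f(V)=e^{-V}/V$, for which $\tau=V/(1+V)$. By (6), a ZIP characteristic is admissible only if $b=c=0$.

**Theorem 3.9 (M2).** *Let all loads have the same admissible characteristic. Then the following hold, for demands of any sign.*

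1. *The set $\mathcal F$ is closed and convex.*
2. *The map $P$ is a homeomorphism from $\operatorname{cl}(\mathcal D)=\{V>0\mid J(V)\succeq0\}$ onto $\mathcal F$, and maps $\mathcal D$ onto $\operatorname{int}(\mathcal F)$. Each point of $\partial\mathcal F$ has exactly one operating point.*
3. *For $V\in\partial\mathcal D$, let $r>0$ span the kernel of $J(V)$, and put $\lambda_V=[f(V)]r$. Then*
$$\mathcal F=\bigcap_{V\in\partial\mathcal D}\{p\mid\lambda_V^\top p\le\lambda_V^\top P(V)\}.$$

*Proof.* Since $B\le0$, Lemma 3.1 and (4) show that each $P_i$ is concave in $u$. By Lemma 2.4, $\mathcal F$ consists of all $p$ such that $p\le P(G(u))$ for some $u$. Hence $\mathcal F$ is convex. Moreover, (5) and connectivity show that $\lambda^\top P$ is strictly concave in $u$ for every $\lambda>0$.

Let $S:=\{V>0\mid J(V)\succeq0\}$. Lemma 2.4 gives $P(S)=\mathcal F$. We first show that $P$ is injective on $S$.

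If $V\in S\setminus\mathcal D$, then $J(V)r=0$ for some $r>0$. Put $\lambda=[f(V)]r$. By Corollary 3.2 and strict concavity, $V$ is the unique maximizer of $\lambda^\top P$. Thus $P(V)$ has no other operating point. It lies on $\partial\mathcal F$, and $\lambda$ defines a supporting half-space there.

If $V\in\mathcal D$ and $P(V')=P(V)$, then concavity in $u$ gives
$$J(V)[f(V)]\big(U(V')-U(V)\big)\le0.$$
Since $J(V)^{-1}>0$, we obtain $V'\le V$. If also $V'\in\mathcal D$, the reverse inequality holds as well. This proves injectivity.

Next we show that $P$ is proper on $S$. The positive concave function $\tau$ is nondecreasing. Its limit at $0$ is zero, since otherwise $(\ln f)'=-1/\tau$ would be bounded near $0$. For $V\in S$, the inequality $J_{ii}\ge0$ reads
$$\sum_jw_{ij}V_j\le Y_{ii}\big(V_i+\tau(V_i)\big).$$
Induction on the distance to a source yields a constant $\kappa>0$ with $V\ge\kappa\mathbb 1$ on $S$. Hence $S$ is closed in $\mathbb R^n$, and $f(V)$ is bounded on $S$. By (1) and (2), bounded sets of demands have bounded preimages in $S$.

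It follows that $\mathcal F$ is closed and that $P:S\to\mathcal F$ is a homeomorphism. It maps $\mathcal D$ into $\operatorname{int}(\mathcal F)$ and $S\setminus\mathcal D$ into $\partial\mathcal F$, and hence onto these sets. The convex set $\mathcal F$ is the closure of its nonempty interior, so $S=\operatorname{cl}(\mathcal D)$.

Finally, let $p\notin\mathcal F$. The segment from the interior point $0$ to $p$ meets $\partial\mathcal F$, and the half-space found above for that boundary point excludes $p$. This proves 3). ∎

The continuation method of [1, Thm. 3.17] carries over as well. For $p\in\mathcal F$, let $\gamma(\theta)$ be the semi-stable operating point of $\theta p$. Then $\gamma$ is continuous on $[0,1]$, starts at $V^*$, and solves $\dot\gamma=(\frac{\partial P}{\partial V}(\gamma))^{-1}p$ on $[0,1)$.

### D. All other characteristics

Outside the class of Theorem 3.9, sections of $\mathcal F$ can approximate any shape.

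**Theorem 3.10 (M3).** *Let $\mathcal T$ be a set of characteristics that contains a non-admissible characteristic, or two characteristics that are not proportional. Let $K$ be a nonempty compact subset of $C=[-1,1]^d$, and let $\varepsilon>0$. Then there are a radial grid with one source and characteristics in $\mathcal T$, and an affine map $A:\mathbb R^d\to\mathbb R^n$ with $A(z)>0$ on $C$, such that*
$$K\subseteq\{z\in C\mid A(z)\in\mathcal F\}\subseteq\{z\in C\mid\operatorname{dist}(z,K)<\varepsilon\}.$$

The proof is given in Appendix C.

**Corollary 3.11.** *For a nonempty set $\mathcal T$ of characteristics, the following are equivalent.*

1. *$\mathcal F$ is convex for every grid with characteristics in $\mathcal T$.*
2. *$\mathcal F_+$ is convex for every radial grid with one source and characteristics in $\mathcal T$.*
3. *All elements of $\mathcal T$ are positive multiples of one admissible characteristic.*

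*Proof.* Clearly 1) implies 2). If 3) fails, then Theorem 3.10 with $d=1$, $K=\{-1,1\}$ and $\varepsilon=1/2$ shows that 2) fails. Scaling a characteristic only rescales a coordinate of $\mathcal F$, so 3) implies 1) by Theorem 3.9. ∎

## IV. Conclusion

We have determined how far the convexity theorem for constant-power loads extends among loads whose current tends to infinity at zero voltage. It holds in all grids exactly when the loads share an admissible characteristic up to scaling. The half-space description and the one-to-one correspondence of [1] then hold too.

Any constant-current or constant-impedance part, however small, takes a constant-power load out of this class. For a common ZIP characteristic and $n\ge2$ loads, convexity of the nonnegative feasible demands is guaranteed precisely when $n\alpha\le1$.

Our counterexamples use conductances of very different magnitudes. We have not determined the threshold when their ratios are bounded.

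## Appendix

### A. Proof of Proposition 3.4

We begin with three observations.

*(a) Compactness.* Let $V$ be an operating point for $p\ge0$. Then $V\le\bar V\mathbb 1$ and $ap_i/V_i\le I_i\le Y_{ii}\bar V$. The voltage at a load with $p_i=0$ is an average of the neighboring voltages. Hence the smallest voltage in the grid is attained at a source or at a load with $p_i>0$.

Consequently, if $p^k\in\mathcal F_+$ converge to $p$ and have the same support as $p$, their operating points stay in a compact subset of $(0,\infty)^n$. Each limit point is an operating point for $p$.

In any convergent sequence in $\mathcal F_+$, Lemma 2.4 allows us to set $p_i^k=0$ wherever the limit has $p_i=0$. Thus $\mathcal F_+$ is closed.

*(b) Density.* The positive vectors of $\mathcal F_+$ are dense in $\mathcal F_+$. Indeed, for small $t>0$, replacing an operating point $V$ by $V-tY^{-1}\mathbb 1$ adds $t$ to every current.

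*(c) Folds are maximal.* Let $(V,r)$ be a fold and $\bar p=P(V)$. Since $f''>0$, the function
$$E(V'):=r^\top\big(I(V')-[\bar p]f(V')\big)$$
is strictly concave. Both $E$ and its gradient vanish at $V$, so $E(V')<0$ for $V'\neq V$. An operating point $V'$ for a demand $p\ge\bar p$ satisfies $E(V')\ge0$, and hence $V'=V$ and $p=\bar p$. Thus $\bar p\in\partial\mathcal F_+$, and $V$ is its only operating point.

*First claim.* Let $Q$ be negative definite at every fold. By (a) and (b), it suffices to show that the segment $\Sigma$ between two distinct positive feasible demands lies in $\mathcal F_+$.

Let $t$ be the largest number in $[0,1]$ with $t\Sigma\subseteq\mathcal F_+$. It exists by (a), and it is positive since $0\in\operatorname{int}(\mathcal F)$. Suppose that $t<1$. By maximality and compactness, $t\Sigma$ contains a point $\bar p\in\partial\mathcal F$. The endpoints of $t\Sigma$ lie in $\operatorname{int}(\mathcal F)$ by Lemma 2.4, so $\bar p$ is not an endpoint.

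By Lemma 2.4, $\bar p$ has an operating point $V$ with $J(V)\succeq0$. This matrix is singular because $\bar p\in\partial\mathcal F$, so we obtain a fold $(V,r)$. Put $\lambda=[f(V)]r$. By Corollary 3.2, $V$ is a strict local maximizer of $\lambda^\top P$.

By (a) and (c), the operating points of feasible demands near $\bar p$ lie near $V$. Therefore $\lambda^\top p<\lambda^\top\bar p$ for all feasible $p\ne\bar p$ near $\bar p$. This cannot hold on both sides of $\bar p$ in $t\Sigma$. We conclude that $t=1$.

*Second claim.* Let $\mathcal F_+$ be convex and let $(V,r)$ be a fold. By (c), there is a vector $\nu\ne0$ with $\nu^\top p\le\nu^\top P(V)$ on $\mathcal F_+$. Lemma 2.4 implies that $\nu\ge0$.

Since $P>0$ near $V$, the point $V$ is a local maximizer of $\nu^\top P$. The first-order condition and (3) give $J(V)[f(V)]^{-1}\nu=0$. Hence $\nu$ is a positive multiple of $[f(V)]r$. The second-order condition in the coordinates $u$ gives $Q(x)\le0$ for all $x$. ∎

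### B. Proof of Lemma 3.6

Number the nodes of the path $0,\dots,m+k+1$, where the two end nodes are the sources. We prescribe a fold and solve for the conductances. For small $\epsilon>0$ put
$$V_j=\begin{cases}\bar V-j\epsilon,&0\le j<m,\\ \sigma,&j=m,\\ (3/2)^{j-m-1}\delta,&m<j\le m+k+1.\end{cases}$$
Put $r_j=\epsilon^{2|j-m|}$ at the loads and $r_j=0$ at the sources. The condition $J(V)r=0$ at load $j$ is
$$\sum_{i=j\pm1}w_{ji}\Big(r_i-r_j+r_j\frac{V_i-V_j}{\tau(V_j)}\Big)=0.\tag{9}$$
All limits below are taken as $\epsilon\to0$.

*The conductances.* Set $w_{m,m-1}=1$. Equation (9) at $j=m$ determines $w_{m,m+1}$, and
$$w_{m,m+1}\to\omega:=\frac{\bar V-\sigma-\tau(\sigma)}{\tau(\sigma)+\sigma-\delta},\qquad0<\omega<\frac{\bar V}\sigma.$$

For a load $j\ne m$, let $j^+$ be its neighbor in the direction of $m$, and let $j^-$ be its other neighbor. Then (9) reads
$$r_jw_{jj^-}\Big(1-\frac{r_{j^-}}{r_j}-\frac{V_{j^-}-V_j}{\tau(V_j)}\Big)=r_{j^+}w_{jj^+}\Big(1-\epsilon^2+\epsilon^2\frac{V_{j^+}-V_j}{\tau(V_j)}\Big).$$
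The bracket on the right tends to $1$. The bracket on the left tends to $1$ if $j<m$, and to $1-V_j/(2\tau(V_j))\ge1/2$ if $j>m$. Working outward from $m$, we obtain positive conductances for small $\epsilon$. They have the following properties:

- $r_jw_{j,j-1}\to1$ for $1\le j\le m$;
- $r_jw_{jj^-}$ has a finite positive limit for every load $j>m$;
- $r_jw_{jj^+}=O(\epsilon^2)$ for every load $j\ne m$.

*The demands.* For a load $j\ne m$ we have
$$r_jI_j=r_jw_{jj^-}(V_{j^-}-V_j)+O(\epsilon^2).$$
The difference $V_{j^-}-V_j$ equals $\epsilon$ or $V_j/2$, so $I_j>0$ for small $\epsilon$. At $j=m$, equation (9) gives $I_m=\tau(\sigma)\sum_iw_{mi}(1-r_i)>0$. Hence $(V,r)$ is a fold.

*The curvature.* Take $x_j=j$ for $j\le m$ and $x_j=0$ for $j>m$. Then (5) gives
$$Q(x)\to-m\,\tau(\bar V)+m^2\Big(B(\bar V,\sigma)+\omega B(\delta,\sigma)-\omega\,\tau(\delta)\Big).\tag{10}$$
For integers $h\ge2$ and $0\le s\le1$ we have
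$$1-s^h-hs^{h-1}(1-s)=(1-s)^2\sum_{i=1}^{h-1}is^{i-1}\ge(1-s)^2.$$
Applying this with $s=\sigma/\bar V$ to each term of the power series of $\psi$ yields
$$B(\bar V,\sigma)\ge(1-\sigma/\bar V)^2\psi(\bar V)=(1-\sigma/\bar V)^2\alpha\,\tau(\bar V).$$
By (6), the ratio $\tau(V)/V$ is nondecreasing, and so $\omega\,\tau(\delta)\le(\delta/\sigma)\tau(\bar V)$. Also $B(\delta,\sigma)\ge0$. By (8), the limit in (10) is therefore positive. For small $\epsilon$, Proposition 3.4 shows that $\mathcal F_+$ is not convex. ∎

### C. Proof of Theorem 3.10

We build a feeder that collapses when $z$ lies in a given small ball, and then use one feeder for each ball of a finite cover. We first work with ideal cascades, in which a load does not affect the nodes upstream of it. Step 5 converts these into an actual grid.

If $\mathcal T$ contains a non-admissible characteristic, call it $f$. Otherwise choose non-proportional $f,\hat f\in\mathcal T$, ordered so that $(f/\hat f)'>0$ on some interval. All voltages are expressed in the coordinate $U$ of $f$.

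*Step 1: stages and shifts.* A *stage* with characteristic $g\in\mathcal T$ and parameter $q>0$ maps an input $v$ to
$$R_g(v,q):=U\big(\max\{V>0\mid V+qg(V)\le G(v)\}\big).$$
It *fails* if this set is empty. The set grows with $v$, so stages are monotone in their input.

For $g=f$, the output is the largest $u$ with $\phi(u,v)\ge q$. We have $\phi(v,v)=0$ and $\partial_u\phi(v,v)=-1$, and $\phi(u,v)<0$ for $u>v$. Hence, for small $q$, the map $R_f$ is $C^2$ and satisfies
$$R_f(v,q)=v-q+O(q^2)$$
locally uniformly in $v$.

It follows that $N$ consecutive stages with characteristic $f$ and parameter $t/N$ converge to the *shift* $v\mapsto v-t$ as $N\to\infty$. The convergence is locally uniform in $(v,t)$ for $0<t<v$. In the same way, stages with characteristic $\hat f$ approximate
$$(v,t)\mapsto\Theta^{-1}(\Theta(v)-t),\qquad \Theta(v):=\int_0^{G(v)}\frac{ds}{\hat f(s)}.\tag{11}$$

*Step 2: bends.* A *bend* is one of the maps $R_f$ or (11), denoted $T$ and restricted to a neighborhood of a point $(\bar v,\bar q)$ with $\bar q>0$, that has the following properties. It is $C^2$, it satisfies $\partial_vT>0$, and its second derivative at $(\bar v,\bar q)$ is positive in some direction. Its output is $\bar u:=T(\bar v,\bar q)<\bar v$.

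We claim that there is an open interval of which every open subinterval contains $[\bar u,\bar v]$ for some bend.

Suppose first that $f$ is not admissible. Then there is an interval on which either $f'>0$, or $f'<0$ and $\tau''>0$. To see this, assume the contrary. Then $\tau$ is concave on each component of the nonempty open set $\{f'<0\}$. A concave function is bounded above near a finite endpoint, whereas $\tau\to\infty$ at any endpoint in $(0,\infty)$. So the only component is $(0,\infty)$, and $f$ is admissible, a contradiction.

For $\bar u<\bar v$ in the image of this interval under $U$, the function $\phi$ has a positive second derivative at $(\bar u,\bar v)$ in some direction $(\xi,\zeta)$. If $f'>0$, take $\xi=0$ and use $G''>0$. Otherwise take $x=y\ne0$ in Lemma 3.1 and use $B>0$.

Choose $\bar u$ and $\bar v$ in a subinterval so short that $\partial_u\phi<0$ on its square, and put $\bar q=\phi(\bar u,\bar v)$. Near $(\bar v,\bar q)$, the map $T=R_f$ is the implicit solution of $\phi(T,v)=q$, and $\partial_vT>0$. Put $\chi=\xi\,\partial_u\phi+\zeta\,\partial_v\phi$. Differentiating in the direction $(\zeta,\chi)$ gives $\dot T=\xi$ and
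$$\ddot T=-\frac{D^2\phi[(\xi,\zeta),(\xi,\zeta)]}{\partial_u\phi}>0.$$

Suppose next that $f$ and $\hat f$ are the non-proportional pair. Since $\Theta'=(f/\hat f)\circ G$, we have $\Theta''>0$ on an interval. Take $\bar v$ in this interval and $\bar q$ small. In the direction $(1,\Theta'(\bar v))$, the map (11) has second derivative $\Theta''(\bar v)/\Theta'(\bar u)>0$. This proves the claim.

*Step 3: a cascade that measures distance.* Choose bends $T_l$ at $(v_l,q_l)$ with outputs $u_l$, for $l=1,\dots,d$. Choose them, together with $u_0$ and $v_{d+1}$ in the range of $U$, so that
$$u_0>v_1>u_1>v_2>\dots>v_d>u_d>v_{d+1}>0.$$
Let $(\zeta_l,\chi_l)$ be a direction in which $T_l$ has a positive second derivative. For $s=O(\eta)$ and $e=O(\eta^2)$, Taylor's theorem gives
$$T_l(v_l+s\zeta_l+e,\;q_l+s\chi_l)=u_l+s\xi_l+\beta_ls^2+\gamma_le+o(\eta^2)$$
as $\eta\to0$, with $\beta_l,\gamma_l>0$. We scale the directions so that $\beta_l\gamma_{l+1}\cdots\gamma_d=1$ for each $l$.

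For $y,z\in C$ put $s_l=\eta(z_l-y_l)$ and
$$t_l=(u_l+s_l\xi_l)-(v_{l+1}+s_{l+1}\zeta_{l+1}),\qquad l=0,\dots,d,$$
where the terms with $s_0$ and $s_{d+1}$ are omitted. Start from the input $u_0$ and apply the shift by $t_0$. Then, for $l=1,\dots,d$, apply $T_l$ with parameter $q_l+s_l\chi_l$, followed by the shift by $t_l$. All parameters are affine in $z$, and they are positive on $C$ for small $\eta$.

The input of $T_l$ is $v_l+s_l\zeta_l+e_l$, where $e_1=0$ and $e_{l+1}=\gamma_le_l+\beta_ls_l^2+o(\eta^2)$. The final output is therefore
$$v_{d+1}+\eta^2\|z-y\|_2^2+o(\eta^2),$$
uniformly in $y,z\in C$.

Fix $\eta$ small, and then replace every shift and every map (11) by sufficiently many stages. We obtain a finite cascade of stages, with positive parameters affine in $z$, whose output $O_y(z)$ satisfies
$$\big|O_y(z)-v_{d+1}-\eta^2\|z-y\|_2^2\big|<\eta^2\varepsilon^2/10.\tag{12}$$
Each stage is continuous near the inputs and parameters that occur.

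*Step 4: the tree.* Put $v^\circ=v_{d+1}+\eta^2\varepsilon^2/2$ and $q^\circ=\max_u\phi(u,v^\circ)$. This maximum is positive, and it is attained because $\phi(u,v^\circ)\to0$ as $u\to0$. Append a terminal stage with characteristic $f$ and parameter $q^\circ$. It fails for inputs below $v^\circ$, and its defining inequality can be met strictly for inputs above $v^\circ$.

Choose a finite $\varepsilon/2$-net in the compact set $\{z\in C\mid\operatorname{dist}(z,K)\ge\varepsilon\}$, and take one cascade for each point $y$ of the net. Attach all cascades to a common first stage with characteristic $f$. Give this stage a fixed input $u_S$ slightly above $u_0$ and the parameter $\phi(u_0,u_S)$, so that its output is $u_0$. The stages now form a rooted tree. By (12):

- if $z\in K$, every terminal stage has an input above $v^\circ$;
- if $\operatorname{dist}(z,K)\ge\varepsilon$, some terminal stage has an input below $v^\circ$.

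*Step 5: the grid.* Let the source have voltage $G(u_S)$, and make each stage $k$ a load with the characteristic $f_k$ of that stage. Let $\pi(k)$ be its parent, $h(k)$ its depth and $q_k(z)$ its parameter. For $\theta>0$ put
$$w_{k,\pi(k)}=\theta^{h(k)},\qquad A_k(z)=\theta^{h(k)}q_k(z).$$
For the demand $A(z)$, the power flow equations (2) become
$$V_{\pi(k)}=V_k+q_k(z)f_k(V_k)+\theta\sum_{j:\,\pi(j)=k}(V_k-V_j).\tag{13}$$

Suppose that $z\in C$ and that $A(z)$ is feasible. Induction from the leaves shows that the differences $V_k-V_j$ in (13) are nonnegative. Hence $V_k+q_k(z)f_k(V_k)\le V_{\pi(k)}$ for all $k$. By monotonicity, each $U(V_k)$ is at most the output of stage $k$, and no stage fails. Step 4 gives $\operatorname{dist}(z,K)<\varepsilon$. This holds for every $\theta>0$.

Conversely, let $z\in K$. Run the stages with slightly increased nonterminal parameters. By continuity, the terminal inputs remain above $v^\circ$. We thus obtain positive voltages with
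$$V_k+q_k(z)f_k(V_k)<V_{\pi(k)}\qquad\text{for all }k.$$
For these fixed voltages, the left-hand side of (13) exceeds the right-hand side for all small $\theta$ and all $z'\in C$ near $z$. This means that $A(z')\le P(V)$, so $A(z')$ is feasible by Lemma 2.4. Since $K$ is compact, a single $\theta>0$ works for all $z\in K$. ∎
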